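# A Short Proof of the Upper Bound for ε-Stationary Nash Equilibria in Stochastic Graph Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an ε-Nash equilibrium, no player gains more than ε by changing strategy alone. We consider turn-based stochastic games with any number of players, terminal rewards in $[0,1]$, and stationary strategies. Suppose that some Nash equilibrium has its payoffs in prescribed intervals. Asadi, Brice, Chatterjee and Thejaswini proved that an ε-Nash equilibrium with payoffs within ε of those intervals can then be computed, in floating-point representation, in $\mathsf{FNP}^{\mathsf{NP}}$. We give a short, elementary proof of this theorem. Like a recent method of Asadi and Chatterjee, it needs no oracle, and so it gives the bound $\mathsf{FNP}$.

Adapting a construction from that method, we round an equilibrium and its values to floating-point numbers that satisfy the Bellman inequalities exactly. We then shorten the exponents by integer linear programming. The proof uses no real algebraic geometry, no discounting, and no perturbation theorem for Markov chains.

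## 1 Introduction

Stochastic games on graphs describe systems in which several agents, each with a private objective, act in a random environment. One often wants an equilibrium of such a system that also gives each agent an acceptable payoff. With unrestricted strategies, the existence of such an equilibrium is undecidable [UW11]. With stationary strategies, which randomise but have no memory, it is $\exists\mathbb R$-complete [HS20].

**Our setting.** Asadi, Brice, Chatterjee and Thejaswini [ABCT25] introduced an approximate version of the stationary problem for turn-based games with terminal rewards. Under the promise that an exact equilibrium meets the payoff constraints, the task is to output a profile that meets both the equilibrium conditions and the constraints up to an additive error $\varepsilon$. The number of players is part of the input, and $\varepsilon$ is written in binary. Their main result [ABCT25, Theorem 5] places this problem in $\mathsf{FNP}^{\mathsf{NP}}$.

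**Our results.** We give a simpler proof of that theorem (Theorem 5 below). The procedure runs in $\mathsf{FNP}$, and it only needs the promised equilibrium to be accurate up to $\varepsilon/3$. We do not claim the removal of the oracle as new: Asadi and Chatterjee [AC26] achieved it for zero-sum concurrent games, and they apply their techniques to the present problem in their Section 9. Our contribution is the proof, which relies only on the Bellman equations and on the textbook bound for solutions of integer linear programs.

### Technical overview

**Earlier proofs.** The proof in [ABCT25] first bounds the probabilities of an equilibrium from below, using a theorem of real algebraic geometry [BPR96]. It rounds them to floating-point numbers and controls the error by Solan's perturbation theorem [Sol03]. It then checks the result with a numerical algorithm for Markov chains [FM13] and an oracle.

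The method of [AC26] replaces the last step by a certificate made of Bellman inequalities. It passes to a discounted objective whose discount factor is doubly exponentially close to one, rounds strategies using Solan's theorem, and bounds from below the gaps between distinct values. Both arguments must therefore estimate how small the numbers in the game can be.

**Our proof.** We make no such estimate. There are three steps.

1. A profile is an approximate equilibrium as soon as each player has a lower and an upper payoff bound that are close to each other and satisfy the Bellman inequalities.
2. We round the probabilities and the bounds together, so that these inequalities hold exactly. The mantissas are now short, but the exponents are arbitrary integers.
3. With the mantissas fixed, each inequality asks for the sign of a short sum of multiples of powers of two. This sign depends only on the order of the exponents and on their small differences, and these are linear conditions. The exponents can therefore be replaced by a small solution of an integer linear program.

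The observation behind step 3 also checks the certificate in polynomial time.

**Related work.** Floating-point strategies come from Frederiksen and Miltersen [FM13]. Bellman inequalities are standard certificates; see [UW11, CQS+25]. The construction in step 2 rescales the gaps between consecutive values by increasing factors and then truncates them. It is due to Asadi and Chatterjee [AC26, Lemma 6.10], as is its use with exact arithmetic on sums of powers of two. Asadi, Chatterjee, Ibsen-Jensen and Totzke [ACIT26, Lemma 4.2] showed that such a construction tolerates relative errors, and used this for sign tests. We use the same tolerance to absorb the rounding of the strategies, which makes Solan's theorem unnecessary.

The sign test in step 3 is the gap argument for sparse polynomials [CKS99]. Reducing conditions on powers of two to linear conditions on exponents is familiar from decision procedures [AY07, GM25]. What we add is to apply this reduction to the whole certificate, after rounding. This replaces the lower bound on probabilities, the discounting, and the lower bound on gaps.

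## 2 Preliminaries

Integers and rationals are written in binary.

**Graphs and games.** We use the model of [ABCT25].

**Definition 1 (Game).** A *game* $\mathcal G$ consists of:

- a finite directed graph $(V,E)$ with $n$ vertices and an initial vertex $v_0$, whose vertices without outgoing edges form the set $T$ of *terminals*;
- a finite set $\Pi$ of players, and a partition of $V\setminus T$ into sets $V_i$, for $i\in\Pi$, and a set $V_?$ of *stochastic* vertices;
- a rational probability distribution $\mathsf p$ on the edges leaving each stochastic vertex;
- a rational reward $\mu_i(t)\in[0,1]$ for each player $i$ and terminal $t$.

A play that ends in $t$ pays $\mu_i(t)$ to player $i$. An infinite play pays $0$ to everyone.

**Strategies and equilibria.** Strategies are stationary: a strategy $\sigma_i$ gives a probability distribution on the edges leaving each vertex of $V_i$. For a profile $\bar\sigma=(\sigma_i)_{i\in\Pi}$, we write $\mathbb E_v(\bar\sigma)[\mu_i]$ for the expected payoff of player $i$ from $v$, and omit $v$ when it is $v_0$. The profile $(\bar\sigma_{-i},\sigma_i')$ is obtained by replacing $\sigma_i$ with $\sigma'_i$.

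**Definition 2 (Constrained equilibrium).** Let $\bar x,\bar y\in\mathbb Q^\Pi$ and $\varepsilon\ge0$. A profile $\bar\sigma$ is an *$\varepsilon$-constrained NE* if, for every player $i$ and every strategy $\sigma_i'$,
$$\mathbb E(\bar\sigma_{-i},\sigma_i')[\mu_i]\le \mathbb E(\bar\sigma)[\mu_i]+\varepsilon
\qquad\text{and}\qquad
x_i-\varepsilon\le \mathbb E(\bar\sigma)[\mu_i]\le y_i+\varepsilon .$$
For $\varepsilon=0$ it is a *constrained NE*.

**Problem 1 (Functional approximate constrained NE problem).** The input is $(\mathcal G,\bar x,\bar y,\varepsilon)$ with $\varepsilon>0$ rational. It is promised that either a constrained NE exists or no $\varepsilon$-constrained NE exists. In the first case, output a succinct representation of an $\varepsilon$-constrained NE. In the second, reject.

The decision version asks only which case holds.

**Floating-point numbers.** For an integer $\ell\ge2$, let
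$$\mathcal F(\ell)=\{m\,2^z : m,z\in\mathbb Z,\ 0\le m<2^\ell\},\qquad \rho=1-2^{1-\ell}.$$
Such a number is stored as its *mantissa* $m$ and its *exponent* $z$, both in binary. Keeping the $\ell$ leading binary digits of a real $a\ge0$ gives a number $\lfloor a\rfloor_\ell\in\mathcal F(\ell)$ with
$$\rho\, a\le\lfloor a\rfloor_\ell\le a. \tag{1}$$

**Weightings.** A *weighting* is a map $q:E\to\mathbb R_{\ge0}$ that equals $\mathsf p$ on edges leaving stochastic vertices and satisfies $\rho\le\sum_{vw\in E}q(vw)\le1$ at each $v\notin T$. It *represents* the profile that chooses the edges leaving each vertex with probabilities proportional to their weights. When the weights on the players' edges lie in $\mathcal F(\ell)$, this is the floating-point representation used in [FM13, ABCT25].

Let $\mathrm{Dead}(q)$ be the set of vertices from which no terminal can be reached along edges of positive weight. The *drift* of $h:V\to\mathbb R$ at $v$ is
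$$\Delta_q h(v)=\sum_{vw\in E}q(vw)\,\bigl(h(w)-h(v)\bigr).$$
It is $0$ at terminals. Elsewhere, it has the sign of the expected change of $h$ in one step from $v$ under the profile that $q$ represents.

**Two textbook facts.** The first is the system of Bellman equations for reachability in Markov chains and Markov decision processes, where stationary strategies are optimal. It covers rewards in $[0,1]$, since $\mu_i(t)$ can be read as the probability of moving from $t$ to a target.

**Lemma 3 ([BK08, Sections 10.1 and 10.6]).** *Let $q$ be the weighting given by the probabilities of a profile $\bar\sigma$. For a player $i$, put*
$$u_i(v)=\mathbb E_v(\bar\sigma)[\mu_i],\qquad b_i(v)=\max_{\sigma_i'}\mathbb E_v(\bar\sigma_{-i},\sigma_i')[\mu_i].$$
*Then $u_i=b_i=\mu_i$ on $T$, $u_i=0$ on $\mathrm{Dead}(q)$, and $\Delta_q u_i=0$ everywhere. Moreover, $\Delta_q b_i(v)=0$ for $v\notin V_i$, and $b_i(v)=\max_{vw\in E}b_i(w)$ for $v\in V_i$.*

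The second is the fact that puts integer programming in $\mathsf{NP}$. We include a proof for completeness.

**Lemma 4 ([GS78, Pap81]).** *If a system of linear equations and inequalities with integer coefficients has an integer solution, then it has one of size polynomial in the size of the system.*

*Proof.* After splitting variables and adding slack variables, the system reads $A\xi=\beta$ with $\xi\in\mathbb N^M$. Let $\xi$ be its lexicographically least solution. Let $K\ge1$ be an integer with polynomially many bits that bounds the absolute values of all subdeterminants of $(A\mid\beta)$.

Consider the columns $j$ of $A$ with $\xi_j>K$. If they were linearly dependent, Cramer's rule would give a nonzero integer vector $\eta$ supported on them, with $A\eta=0$ and $\|\eta\|_\infty\le K$. Both $\xi+\eta$ and $\xi-\eta$ would be solutions, and one would precede $\xi$. So these columns are independent. Moving the other columns to the right-hand side, Cramer's rule bounds these $\xi_j$ by $K+MK^2$. ∎

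## 3 Certifying ε-Nash equilibria

Fix an instance $(\mathcal G,\bar x,\bar y,\varepsilon)$, and let $\ell\ge2$ be the least integer with $2^\ell\ge12n/\varepsilon$. By Bernoulli's inequality,
$$1-\rho^{2n}\le 2n(1-\rho)\le\varepsilon/3. \tag{2}$$

**Theorem 5.** *There is a nondeterministic polynomial-time procedure such that, on every instance:*

1. *each accepting run outputs an $\varepsilon$-constrained NE in floating-point representation;*
2. *some run accepts if an $(\varepsilon/3)$-constrained NE exists.*

*In particular, the functional approximate constrained NE problem is in $\mathsf{FNP}$, and hence in $\mathsf{FNP}^{\mathsf{NP}}$.*

We first define certificates and show that they are sound (Lemma 7). We then construct one with short mantissas (Lemmas 8 and 9), and finally deal with its exponents (Lemma 10).

**Certificates.** For each player $i$, a function $g_i$ bounds the payoff from below, and a function $f_i$ bounds the payoff of every deviation from above.

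**Definition 6 (Certificate).** A *certificate* consists of a weighting $q$ and functions $g_i,f_i:V\to\mathbb R_{\ge0}$ such that, for each player $i$:

- **(C1)** $g_i\le\mu_i$ on $T$, $\;g_i=0$ on $\mathrm{Dead}(q)$, and $\Delta_q g_i\ge0$ everywhere;
- **(C2)** $f_i\ge\mu_i$ on $T$, $\;\Delta_q f_i(v)\le0$ for $v\notin V_i$, and $f_i(w)\le f_i(v)$ for each edge $vw$ with $v\in V_i$;
- **(C3)** $x_i-\varepsilon\le g_i(v_0)$, $\;f_i(v_0)\le y_i+\varepsilon$, and $f_i(v_0)\le g_i(v_0)+\varepsilon$.

**Lemma 7.** *The profile $\bar\sigma$ represented by the weighting of a certificate is an $\varepsilon$-constrained NE.*

*Proof.* Fix a player $i$. Let $X_t$ be the vertex after $t$ steps from $v_0$, where a play that reaches a terminal stays there. Put $R_t=\mu_i(X_t)$ if $X_t\in T$, and $R_t=0$ otherwise. Under any profile, $\mathbb E[R_t]$ converges to the expected payoff of player $i$.

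Under $(\bar\sigma_{-i},\sigma_i')$, condition (C2) makes $\mathbb E[f_i(X_t)]$ non-increasing, and $R_t\le f_i(X_t)$. Hence $\mathbb E(\bar\sigma_{-i},\sigma_i')[\mu_i]\le f_i(v_0)$ for every $\sigma_i'$, including $\sigma_i$ itself.

Under $\bar\sigma$, condition (C1) makes $\mathbb E[g_i(X_t)]$ non-decreasing, and $g_i(X_t)\le R_t$ whenever $X_t\in T\cup\mathrm{Dead}(q)$. This set is never left, and it is reached with positive probability from every vertex. As $V$ is finite, the probability that $X_t$ lies outside it tends to $0$. Hence $g_i(v_0)\le\mathbb E(\bar\sigma)[\mu_i]$.

Together with (C3), these bounds give the inequalities of Definition 2. ∎

**Short mantissas.** Rounding each value of a function separately can change the sign of a drift, because a tiny difference of values may be balancing a tiny probability. Following [AC26], we round the gaps between consecutive values instead, and shrink the lower gaps slightly more than the higher ones. This favours upward moves by enough to pay for rounding the weights too.

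**Lemma 8.** *Let $q,q'$ be weightings with $\rho q\le q'\le q$, and let $h:V\to[0,1]$. There is a function $h':V\to[0,1]$, each of whose values is a sum of $n$ elements of $\mathcal F(\ell)$, such that for all $v,w\in V$:*

- *(a) $h(v)-\varepsilon/3\le h'(v)\le h(v)$;*
- *(b) if $h(v)\le h(w)$, then $h'(v)\le h'(w)$;*
- *(c) if $\Delta_q h(v)\ge0$, then $\Delta_{q'}h'(v)\ge0$.*

*Proof.* Let $0=a_0<a_1<\dots<a_k$ be the elements of $\{0\}\cup h(V)$, so that $k\le n$. Put $s_j=\rho^{2(n-j)}$, which increases with $j$, and define
$$d_j=\bigl\lfloor s_j\,(a_j-a_{j-1})\bigr\rfloor_\ell\quad(1\le j\le k),\qquad h'(v)=d_1+\dots+d_r\quad\text{when }h(v)=a_r .$$
Padding with zeros gives $n$ summands, and (b) is immediate. By (1), the ratio $d_j/(a_j-a_{j-1})$ lies in $[\rho s_j,s_j]\subseteq[\rho^{2n},1]$. So $\rho^{2n}h\le h'\le h$, and (a) follows from (2).

For (c), let $h(v)=a_r$. Since $\rho^2s_j=s_{j-1}$, we have
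$$\rho\, d_j\ge s_r\,(a_j-a_{j-1})\ \text{ for } j>r,\qquad\quad d_j\le s_r\,(a_j-a_{j-1})\ \text{ for } j\le r .$$
It follows that every edge $vw$ satisfies
$$q'(vw)\,\bigl(h'(w)-h'(v)\bigr)\ \ge\ s_r\,q(vw)\,\bigl(h(w)-h(v)\bigr).$$
Indeed, if $h(w)\ge h(v)$, sum the first inequality over the gaps between the two values and use $q'\ge\rho q$. If $h(w)<h(v)$, sum the second and use $q'\le q$. Adding over the edges that leave $v$ gives $\Delta_{q'}h'(v)\ge s_r\,\Delta_q h(v)$. ∎

Call a certificate *floating-point* if its weights on the players' edges lie in $\mathcal F(\ell)$, and each $g_i(v)$ and each $1-f_i(v)$ is a sum of $n$ elements of $\mathcal F(\ell)$. No bound on the exponents is imposed.

**Lemma 9.** *If an $(\varepsilon/3)$-constrained NE exists, then a floating-point certificate exists.*

*Proof.* Let $q,u_i,b_i$ be as in Lemma 3 for this equilibrium. Obtain $q'$ from $q$ by applying $\lfloor\cdot\rfloor_\ell$ on the players' edges. By (1), $q'$ is a weighting with $\rho q\le q'\le q$, and so $\mathrm{Dead}(q')=\mathrm{Dead}(q)$.

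Apply Lemma 8 to $u_i$ and to $1-b_i$, and call the results $g_i$ and $1-f_i$. By (a),
$$u_i-\varepsilon/3\le g_i\le u_i,\qquad b_i\le f_i\le b_i+\varepsilon/3 .$$
Both $g_i$ and $f_i$ are nonnegative. By Lemma 3, these bounds give the conditions on $T$ and on $\mathrm{Dead}(q')$. Part (c) gives the drift conditions for $q'$, and part (b) gives $f_i(w)\le f_i(v)$ for the edges $vw$ with $v\in V_i$. Thus (C1) and (C2) hold.

Finally, the equilibrium satisfies $b_i(v_0)\le u_i(v_0)+\varepsilon/3$ and $x_i-\varepsilon/3\le u_i(v_0)\le y_i+\varepsilon/3$. Hence
$$x_i-\tfrac{2\varepsilon}3\le u_i(v_0)-\tfrac\varepsilon3\le g_i(v_0),\qquad f_i(v_0)\le u_i(v_0)+\tfrac{2\varepsilon}3\le y_i+\varepsilon,$$
which gives (C3). ∎

**Short exponents.** An *exponential system* in unknowns $z\in\mathbb Z^N$ is a finite list of inequalities of the form
$$c_1 2^{L_1(z)}+\dots+c_k 2^{L_k(z)}\ge0, \tag{3}$$
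where the $c_j$ are integers and the $L_j$ are linear forms with integer coefficients.

**Lemma 10.**

- *(a) Given an exponential system and a vector $z$ in binary, one can decide in polynomial time whether $z$ is a solution.*
- *(b) An exponential system that has a solution has one of size polynomial in the size of the system.*

*Proof.* Consider a vector $z$ and one inequality (3). Let $B$ be the least positive integer with $2^B>\sum_j|c_j|$. Order the terms so that the exponents $e_j=L_j(z)$ are non-increasing, and cut the list into *blocks* wherever $e_j-e_{j+1}\ge B$.

A block whose last exponent is $e$ sums to $C\,2^e$, where the integer $C$ depends only on the coefficients and on the differences $e_j-e_{j+1}$ inside the block. All later terms together have absolute value at most $2^{e-B}\sum_j|c_j|<2^e$. So the whole sum has the sign of the first nonzero $C$, and it is zero if every $C$ is zero.

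Each $C$ has $O(kB)$ bits and is computable in polynomial time. This proves (a).

For (b), let $z$ be a solution. For each inequality, with its terms ordered as above, and each $j<k$, impose on a new vector $z'\in\mathbb Z^N$ the condition
$$L_j(z')-L_{j+1}(z')\ \begin{cases}=e_j-e_{j+1}&\text{if } e_j-e_{j+1}<B,\\[2pt] \ge B&\text{otherwise.}\end{cases}$$
All right-hand sides lie in $\{0,\dots,B\}$, so this linear system has polynomial size, however large $z$ is. It is satisfied by $z$, and therefore by some $z'$ of polynomial size (Lemma 4). The vectors $z$ and $z'$ give the same blocks and the same integers $C$, so $z'$ also solves the exponential system. ∎

**Proof of Theorem 5.**

*Procedure.* A floating-point certificate is described by $N\le|E|+2n^2|\Pi|$ numbers $m_j2^{z_j}\in\mathcal F(\ell)$. First guess their mantissas $m_j$. These determine which edges have positive weight, so $\mathrm{Dead}(q)$ can be computed by graph search.

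The remaining requirements are the bounds on the sums of weights, the inequalities $f_i\ge0$, and (C1)–(C3). They are polynomial inequalities of degree at most two in the numbers $2^{z_1},\dots,2^{z_N}$, where an equation counts as two inequalities. Expanding them and clearing denominators gives, in polynomial time, an exponential system $\mathcal S$. Its solutions are exactly the exponent vectors that complete the guessed mantissas to a certificate.

Now guess $z$ within the size bound of Lemma 10(b), and test it with Lemma 10(a). If $z$ solves $\mathcal S$, accept and output the weighting. Otherwise, reject. Every run takes polynomial time.

*Soundness.* An accepting run outputs the weighting of a certificate. By Lemma 7, it represents an $\varepsilon$-constrained NE.

*Completeness.* If an $(\varepsilon/3)$-constrained NE exists, Lemma 9 provides mantissas for which $\mathcal S$ has a solution. By Lemma 10(b), it has one within the size bound, and the run that guesses these mantissas and this solution accepts. ∎

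## 4 Conclusion and discussion

We proved the upper bound of [ABCT25] by rounding first and bounding the exponents afterwards. Theorem 5 also places the decision version of Problem 1 in $\mathsf{NP}$, which matches the hardness result of [ABCT25, Section 5].

The doubly exponential lower bound on probabilities, with which the original proof begins, is here a consequence for the computed profile. Its exponents have polynomially many bits, so its nonzero probabilities are at least $2^{-2^{P}}$, with $P$ polynomial in the size of the instance. Our argument does not give the corresponding bound for exact equilibria [ABCT25, Lemma 6], which the theorem does not need. Nor does it address the conjecture in [ABCT25] that approximate equilibria have fixed-point representations of polynomial size.
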